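# Sharp complexity of the conditional gradient method for tame vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity exponent of the conditional gradient method for nonconvex vector optimization with semialgebraic or, more generally, definable data. The standard bound for reaching an $\varepsilon$-stationary point is $O(\varepsilon^{-2})$. We prove that, for every definable ordering cone and every $\eta>0$, only $O(\varepsilon^{-4/3-\eta})$ iterates fail to be $\varepsilon$-stationary on a polytope, and only $O(\varepsilon^{-5/3-\eta})$ on a general definable compact convex set. These bounds hold for the Armijo, adaptive and nonmonotone step sizes, without convexity or an error bound. For the adaptive step size, both exponents are sharp for every nonpolyhedral cone. For polyhedral cones the sharp exponents are $1$ and $3/2$. The main tool is a quantitative Sard theorem for cone orders, which applies although stationary values may strictly dominate one another.

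## 1 Introduction

Let $C\subset\mathbb R^m$ be a closed, convex and pointed cone with nonempty interior. We write $y\preceq y'$ if $y'-y\in C$, and $y\prec y'$ if $y'-y\in\operatorname{int}C$. We study the problem
$$
\min{}_C\ F(x)\quad\text{s.t.}\quad x\in\Omega, \tag{1}
$$
where $\Omega\subset\mathbb R^n$ is nonempty, compact and convex, and $F$ is continuously differentiable near $\Omega$. The choice $C=\mathbb R^m_+$ gives multiobjective optimization. Second-order and semidefinite cones are the basic nonpolyhedral examples.

Assunção, Ferreira and Prudente [1] introduced a conditional gradient method for $C=\mathbb R^m_+$ and asked whether it can be analyzed for other cones. Chen, Yang and Zhao [5] extended it to problem (1) through the oriented distance function, and proved that accumulation points are stationary under three step size rules. Their conclusions are the same for all cones. This leaves open whether the cone affects the speed of the method.

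Without convexity, the available bound for reaching an $\varepsilon$-stationary point is $O(\varepsilon^{-2})$ iterations [1, 14], as it is for multiobjective steepest descent [8]. Better rates are known for convex problems [1, 9]. The exponent $2$ is sharp for scalar steepest descent [4], but the worst-case functions are assembled from infinitely many pieces. Most objectives used in practice are *tame*, that is, definable in an o-minimal structure. For tame scalar functions, the Kurdyka–Łojasiewicz inequality [13] gives bounded gradient trajectories finite length, and the exponent drops to $1$; see Josz [12].

That approach meets a basic obstacle in vector optimization. Order the symmetric $2\times2$ matrices by the semidefinite cone and let
$$
F(t)=\begin{pmatrix}t&t^2/2\\ t^2/2&t^3/3\end{pmatrix},\qquad t\in[0,1]. \tag{2}
$$
Every point is stationary, because $F'(t)$ is singular. Nevertheless $F(s)\prec F(t)$ whenever $s<t$. Thus strict decrease need not move the objective away from the stationary values. Moreover, conditional gradient iterates need not converge even for scalar convex problems [2].

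The purpose of this paper is to show that tameness still improves the complexity, and to find by exactly how much. Put $\gamma=0$ if $C$ is polyhedral and $\gamma=1/3$ otherwise. Define $\kappa=1+\gamma$ if $\Omega$ is a polytope, and $\kappa=(3+\gamma)/2$ in general:

| $\kappa$ | $\Omega$ a polytope | general $\Omega$ |
|---|---|---|
| $C$ polyhedral | $1$ | $3/2$ |
| $C$ nonpolyhedral | $4/3$ | $5/3$ |

We prove that at most $O(\varepsilon^{-\kappa-\eta})$ iterates fail to be $\varepsilon$-stationary, under all three rules of [5] (Theorem 3). For each definable cone, neither entry in its row can be lowered (Theorem 4). The second row is the main result. To our knowledge, no exponent below $2$ was known there without convexity or an assumed error bound. The entry $3/2$ appears to be new even for $m=1$.

The number $1/3$ is visible in (2), where the least eigenvalue of $F(t)-F(s)$ has order $(t-s)^3$. We show that this cubic law is the worst possible. The resulting estimate is an order-theoretic counterpart of Yomdin's quantitative Sard theorem [16]. Its proof combines the definability of Hausdorff limits [15] with induction on scales by affine rescaling, a device familiar from harmonic analysis [3].

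Section 2 collects the preliminaries, and Section 3 recalls the method. Section 4 proves the upper bounds, Section 5 proves their sharpness, and Section 6 concludes.

## 2 Preliminaries

The space $\mathbb R^m$ carries an arbitrary norm $\|\cdot\|$. We write $|\cdot|$ for Euclidean norms, $|\cdot|_1$ for $\ell_1$ norms and $N_\Omega$ for the normal cone. The letters $c$ and $M$ denote positive constants that may change from line to line. Fix $e\in\operatorname{int}C$, let $C^*$ be the dual cone, and put $C_e^*=\{\lambda\in C^*:\langle\lambda,e\rangle=1\}$. This set is compact.

The oriented distance to $-C$ is
$$
\varphi(y)=\operatorname{dist}(y,-C)-\operatorname{dist}(y,\mathbb R^m\setminus(-C)).
$$

**Lemma 1** [17]. *The function $\varphi$ is convex, positively homogeneous and $1$-Lipschitz. It is negative exactly on $-\operatorname{int}C$. If $y\preceq y'$, then $\varphi(y)\le\varphi(y')$, with strict inequality when $y\prec y'$.*

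The definition of $\varphi$ and the inclusion $e\in\operatorname{int}C$ give
$$
\varphi(y)\le0\ \Longrightarrow\ y\preceq\varphi(y)\,e/\|e\|,\qquad\quad \pm y\preceq M\|y\|e\quad\text{for all }y. \tag{3}
$$
For the *order-unit norm*, whose unit ball is $\{y:-e\preceq y\preceq e\}$, we have $\varphi(y)=\min\{t:y\preceq te\}$.

We use the one-sided smoothness condition of [5]: for some $L>0$,
$$
F(x')\preceq F(x)+JF(x)(x'-x)+\tfrac L2|x'-x|^2e\qquad(x,x'\in\Omega). \tag{A}
$$
By (3), it holds whenever $JF$ is Lipschitz on $\Omega$.

Fix an o-minimal structure on the real field [6, 7]. The reader may take "definable" to mean "semialgebraic". Larger structures also contain the exponential and the restricted analytic functions. A family $\{X_t\}$ is definable if $\{(t,x):x\in X_t\}$ is. We use the following facts; see [6, 7] for (i)–(iii) and [15] for (iv).

**Lemma 2.**

(i) *A definable family of nonempty sets has a definable selection.*

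(ii) *Given $k$ and finitely many definable maps on a set, the set has a finite partition into definable $C^k$ cells on which the maps are $C^k$. Each cell is a connected submanifold, definably $C^k$-diffeomorphic to an open set or a point.*

(iii) *In a definable family of maps on an interval, each map is piecewise $C^1$ with monotone coordinates on each piece. The number of pieces is bounded uniformly in the family.*

(iv) *Every Hausdorff limit of members of a uniformly bounded definable family of compact sets is definable.*

**Definition 1.** A definable set $X\subset\mathbb R^\ell\times\mathbb R^\ell$ is *isotropic* if $\langle\lambda(s),\dot y(s)\rangle=0$ along every definable $C^1$ curve $s\mapsto(y(s),\lambda(s))$ in $X$.

**Lemma 3.** *Let $\{X_t\}$ be a uniformly bounded definable family of isotropic sets. Every Hausdorff limit $X$ of closures of its members is definable and isotropic.*

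*Proof.* Definability follows from Lemma 2(iv). Let $(y,\lambda)$ be a definable $C^1$ curve in $X$, restricted to a compact interval $I$. For each $\rho>0$, some $X_t$ meets the open $\rho$-ball about every point of this curve. Select a point $(\tilde y(s),\tilde\lambda(s))\in X_t$ in each ball, definably in $(t,\rho,s)$.

Apply Lemma 2(iii) to $(\tilde y-y,\tilde\lambda-\lambda)$. Since $|\tilde y-y|<\rho$, we get $\int_I|\dot{\tilde y}-\dot y|\le M\rho$, with $M$ independent of $t$ and $\rho$. Outside finitely many points, isotropy of $X_t$ gives
$$
\langle\lambda,\dot y\rangle=\langle\lambda-\tilde\lambda,\dot y\rangle+\langle\tilde\lambda,\dot y-\dot{\tilde y}\rangle .
$$
Hence $\int_I|\langle\lambda,\dot y\rangle|\le M\rho$. Let $\rho\to0$. ∎

## 3 Conditional gradient method for vector optimization

For $x\in\Omega$ define
$$
v(x)=\min_{s\in\Omega}\varphi\big(JF(x)(s-x)\big)\le0. \tag{4}
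$$
The point $x$ is *stationary* if $v(x)=0$, and *$\varepsilon$-stationary* if $|v(x)|\le\varepsilon$.

**CondG algorithm** [5].

- **Step 0.** Take $x^0\in\Omega$ and $k=0$.
- **Step 1.** Find a solution $s^k$ of (4) at $x^k$. Put $v^k=v(x^k)$, and stop if $v^k=0$.
- **Step 2.** Put $d^k=s^k-x^k$, select $t_k\in(0,1]$, and let $x^{k+1}=x^k+t_kd^k$.
- **Step 3.** Increase $k$ by one and return to Step 1.

**Adaptive step size.** Assume $\varphi(e)<2$ and take $t_k=\min\{1,|v^k|/(L|d^k|^2)\}$.

**Nonmonotone step size.** Fix $\beta,\delta_0\in(0,1)$, $\tau_0\in(0,1]$ and $\bar\vartheta\in[0,1)$. Take the largest $t_k\in\{\tau_0\delta_0^j:j\ge0\}$ with
$$
F(x^k+t_kd^k)\preceq D^k+\beta t_kJF(x^k)d^k. \tag{5}
$$
Here $D^0=F(x^0)$ and $D^{k+1}=\vartheta_kD^k+(1-\vartheta_k)F(x^{k+1})$, with $\vartheta_k\in[0,\bar\vartheta]$.

**Armijo step size.** This is the case $\bar\vartheta=0$ of the preceding rule.

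For the adaptive rule we put $D^k=F(x^k)$. The next proposition is a quantitative form of the descent estimates in [5].

**Proposition 1.** *Under (A), each of the three rules satisfies*
$$
D^{k+1}\preceq D^k-c\,(v^k)^2e,\qquad \sum_k\|D^k-F(x^k)\|\le M,
$$
*with constants independent of $x^0$.*

*Proof.* Both $|v^k|$ and $|d^k|$ are bounded. For the adaptive rule this gives $t_k\ge c|v^k|$. By (A) and Lemma 1,
$$
\varphi\big(F(x^{k+1})-F(x^k)\big)\le-(1-\varphi(e)/2)\,t_k|v^k|,
$$
and (3) applies.

For the other rules, suppose inductively that $F(x^k)\preceq D^k$. By (A) and (3), the test (5) holds for all steps not exceeding $2(1-\beta)|v^k|/(L\|e\||d^k|^2)$. Thus $t_k\ge c|v^k|$ and $F(x^{k+1})\preceq D^k-c(v^k)^2e$. Moreover,
$$
D^{k+1}-D^k=(1-\vartheta_k)\big(F(x^{k+1})-D^k\big),\qquad D^{k+1}-F(x^{k+1})=\frac{\vartheta_k}{1-\vartheta_k}(D^k-D^{k+1}).
$$
These identities prove the first assertion and continue the induction.

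Take $\lambda_0\in\operatorname{int}C^*$, so that $\|y\|\le M\langle\lambda_0,y\rangle$ on $C$. Since $D^k\in\operatorname{conv}F(\Omega)$, telescoping bounds $\sum_k\|D^k-D^{k+1}\|$. The second assertion follows. ∎

## 4 Complexity analysis

Throughout this section, $F$, $\Omega$ and $C$ are definable.

### 4.1 Analysis of chains in isotropic sets

For $Q\subset\mathbb R^\ell\times\mathbb R^\ell$, put
$$
\operatorname{osc}Q=\sup\{|\langle\lambda,y'-y''\rangle|:(y,\lambda),(y',\lambda'),(y'',\lambda'')\in Q\}.
$$
We first treat a single set, with no claim of uniformity.

**Lemma 4.** *Let $B\subset\mathbb R^\ell$ be a compact set containing the coordinate vectors. Let $X\subset[0,1]^\ell\times B$ be compact and isotropic, and let $\mu$ be a Borel probability measure on $X$. Assume that*
$$
\langle\cdot,y'-y\rangle\ \text{does not change sign on }B\quad\text{whenever }(y,\lambda),(y',\lambda')\in\operatorname{supp}\mu. \tag{6}
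$$
*Let $0<p<3$; if $B$ is a polytope, any $p>0$ is allowed. Then some nonempty compact $Q\subset X$ satisfies $\operatorname{osc}Q<(\mu(Q)/2)^p$.*

*Proof.* Let $Y$ be the projection of $X$ on the first factor, and let $X(y)$ be the fiber over $y$. Select definably a basis $\lambda^1(y),\dots,\lambda^{k(y)}(y)\in X(y)$ of $\operatorname{span}X(y)$. Partition $Y$ into $C^3$ cells on which $k$ is constant and the $\lambda^j$ are $C^3$. By isotropy, $\lambda^j(y)$ is normal to the cell at $y$.

Each cell is covered by countably many images of closed balls under bi-Lipschitz $C^3$ parametrizations. Choose such an image $S$ with $\mu_0:=\mu(S\times B)>0$.

Let $y,y'\in S$ and $h=|y'-y|$. Join these points by the image $y(s)$, $0\le s\le1$, of a segment, and put $\lambda(s)=\lambda^j(y(s))$. Since $\langle\lambda(s),\dot y(s)\rangle=0$,
$$
\begin{aligned}
\Big\langle\frac{\lambda(0)+\lambda(1)}2,\,y'-y\Big\rangle
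&=\int_0^1\Big\langle\frac{\lambda(0)+\lambda(1)}2-\lambda(s),\,\dot y(s)\Big\rangle ds\\
&=\int_0^1\big\langle(\tfrac12-s)\dot\lambda(0)+O(h^2),\ \dot y(0)+O(h^2)\big\rangle ds=O(h^3).
\end{aligned}
$$
We used that $\dot\lambda(0)$ and $\dot y(0)$ are $O(h)$, and that $\frac12-s$ has integral zero.

Suppose now that $y$ and $y'$ lie in the projection of $\operatorname{supp}\mu$. By (6), the numbers $\langle\lambda(0),y'-y\rangle$ and $\langle\lambda(1),y'-y\rangle$ cannot have opposite signs. Hence each is $O(h^3)$. The elements of $X(y)$ have uniformly bounded coordinates in the basis $\lambda^j(y)$, because $S$ and $B$ are compact. Therefore
$$
|\langle\lambda,y'-y\rangle|\le M|y'-y|^3\qquad\text{for all }\lambda\in X(y). \tag{7}
$$

By (6), such points $y,y'$ are comparable coordinatewise, so $|y'-y|_1=|\sum_iy_i'-\sum_iy_i|$. Divide the range $[0,\ell]$ of $\sum_iy_i$ into $N$ equal closed intervals. One of them determines a compact set $Q\subset\operatorname{supp}\mu\cap(S\times B)$ with $\mu(Q)\ge\mu_0/N$. By (7), $\operatorname{osc}Q\le MN^{-3}$. For $p<3$, it suffices to take $N$ large.

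Finally, let $B$ be a polytope with vertices $a_i$. For some index set $T$, the set
$$
X^T=\Big\{(y,\lambda)\in X:\lambda=\sum_{i\in T}\alpha_ia_i\text{ for some }\alpha_i>0\Big\}
$$
has positive measure. Put $G(y,\lambda)=(\langle a_i,y\rangle)_{i\in T}$. Over $G(X^T)$, select definably a preimage and its coefficient vector $\alpha$. Partition $G(X^T)$ into cells on which these selections are $C^1$. By isotropy, the positive vector $\alpha$ is normal to each cell.

The compact set $G(\operatorname{supp}\mu)$ is totally ordered coordinatewise, by (6). Its intersection with a cell is discrete. Otherwise, normalized secants would produce a nonzero tangent vector whose coordinates have one sign, and such a vector cannot be orthogonal to $\alpha$. So $G$ takes countably many values on $X^T\cap\operatorname{supp}\mu$. It is therefore constant on a compact subset $Q$ of positive measure, and $\operatorname{osc}Q=0$. ∎

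Let $K\subset\mathbb R^\ell$ be a closed, convex and pointed cone with nonempty interior. Let $\{X_t\}$ be a definable family of isotropic subsets of $\mathbb R^\ell\times(K^*\setminus\{0\})$, each invariant under positive scaling of $\lambda$. A *chain* is a sequence $(y_1,\lambda_1),\dots,(y_N,\lambda_N)$ in one set $X_t$, with $N\ge2$ and $y_{i+1}-y_i\in\operatorname{int}K$. Its *extent* is $u=y_N-y_1$.

**Theorem 1.** *Let $0<p<3$; if $K$ is polyhedral, any $p>0$ is allowed. There is $N_0$, independent of $t$, such that every chain has indices $i$ and $j<j'$ with*
$$
\langle\lambda_i,y_{j'}-y_j\rangle\le(N_0/N)^p\langle\lambda_i,u\rangle .
$$

*Proof.* We claim that, for some $N_0$, every chain of length $N\ge N_0$ has a subchain of length $2\le N'<N$ whose extent $u'$ satisfies
$$
\langle\lambda_i,u'\rangle\le(N'/N)^p\langle\lambda_i,u\rangle\quad\text{for every member }i\text{ of the subchain.} \tag{8}
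$$
Applying the claim repeatedly, until the length is below $N_0$, proves the theorem.

We first normalize a chain. The set $\{\lambda\in K^*:\langle\lambda,u\rangle=1\}$ is compact and spans $\mathbb R^\ell$. Scale each $\lambda_i$ into this set. Among the matrices with rows in this set, choose $A$ with $|\det A|$ maximal. Apply the map
$$
(y,\lambda)\mapsto\big(A(y-y_1),A^{-\top}\lambda\big),
$$
which preserves isotropy and the pairings in (8). The points $y_i$ are sent into $[0,1]^\ell$, and $Au=(1,\dots,1)$. The above set of multipliers is sent to a set $B$ containing the coordinate vectors. By Cramer's rule, $B\subset[-1,1]^\ell$.

Intersect the image of $X_t$ with
$$
[0,1]^\ell\times\{\lambda\in[-1,1]^\ell:\langle\lambda,(1,\dots,1)\rangle=1\}.
$$
The resulting set contains the normalized chain and lies in $[0,1]^\ell\times B$. All sets obtained in this way belong to one bounded definable family, with parameters $(t,A,y_1)$.

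Suppose the claim fails for chains of lengths $N_\nu\to\infty$. Normalize them, obtaining sets $X_\nu$ and $B_\nu$, and let $\mu_\nu$ be the uniform probability measure on the $\nu$th chain. Along a subsequence, $\overline{X_\nu}\to X$ and $B_\nu\to B$ in the Hausdorff metric, and $\mu_\nu\to\mu$ weakly.

By Lemma 3, $X$ is definable and isotropic. Every point of $\operatorname{supp}\mu$ is a limit of chain points. Hence $\mu$ is supported on $X$, and (6) holds by passage to the limit. If $K$ is polyhedral, the $B_\nu$ have a bounded number of vertices, so $B$ is a polytope.

Take $Q$ from Lemma 4 and put $\theta=\mu(Q)/2\in(0,\frac12]$. Some open neighborhood $U$ of $Q$ still satisfies $\operatorname{osc}U<\theta^p$. Weak convergence gives $\liminf\mu_\nu(U)\ge2\theta$. For large $\nu$, we can therefore choose $N'=\lceil\theta N_\nu\rceil$ chain points in $U$, with $2\le N'<N_\nu$. They satisfy (8), a contradiction. ∎

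### 4.2 Analysis of nearly stationary values

Approximate stationarity becomes exact isotropy after adding a few small coordinates. Fix $J$. Call a definable family
$$
W_t\subset\Omega\times C_e^*\times\mathbb R^J\times[-1,1]^J
$$
*balanced* if every definable $C^1$ curve $(x,\lambda,z,\xi)$ in any $W_t$ satisfies
$$
\langle\lambda,JF(x)\dot x\rangle=\langle\xi,\dot z\rangle .
$$

**Lemma 5.** *Let $\{W_t\}$ be balanced, $\eta>0$ and $N\ge2$. Suppose that $(x_i,\lambda_i,z_i,\xi_i)\in W_t$, $1\le i\le N$, satisfy $|z_i|_1\le\delta$ and $F(x_{i+1})\succeq F(x_i)+3\delta e$ for some $\delta>0$. Then $N\le M\delta^{-\gamma-\eta}$, with $M$ independent of $t$ and $\delta$.*

*Proof.* The cone $K=\{(y,z):y\succeq|z|_1e\}$ is closed, convex and pointed, and has nonempty interior. It is polyhedral if $C$ is. Put
$$
X_t=\big\{\big((F(x),z),\,s(\lambda,-\xi)\big):(x,\lambda,z,\xi)\in W_t,\ s>0\big\}.
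$$
Its second components lie in $K^*\setminus\{0\}$. A definable curve in $X_t$ has a piecewise $C^1$ definable lift to $W_t$, so $X_t$ is isotropic.

The given points form a chain. The pairing of $(\lambda_i,-\xi_i)$ with any forward difference is at least $\delta$. Its pairing with the extent is at most $2\langle\lambda_i,F(x_N)-F(x_1)\rangle\le M$. Theorem 1 with $p=1/(\gamma+\eta)$ gives $\delta\le M(N_0/N)^p$. ∎

We can now prove the quantitative Sard theorem.

**Theorem 2.** *For every $\eta>0$ there is $M$ with the following property. If $\varepsilon\in(0,1]$ and $x_1,\dots,x_N$ are $\varepsilon$-stationary points with $F(x_{i+1})\succeq F(x_i)+\varepsilon e$, then*
$$
N\le M\varepsilon^{1-\kappa-\eta}.
$$

*Proof.* Let $x$ be $\varepsilon$-stationary and put $M_1=1/|\varphi(-e)|$. By Lemma 1, the convex set $JF(x)(\Omega-x)$ misses $-M_1\varepsilon e-\operatorname{int}C$. Separation gives $\lambda\in C_e^*$ such that $g=JF(x)^\top\lambda$ satisfies
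$$
\langle g,x-s\rangle\le M_1\varepsilon\qquad(s\in\Omega). \tag{9}
$$
Let $M_2>0$ bound $|JF(x)^\top\lambda|$ on $\Omega\times C_e^*$.

*Case 1: general $\Omega$.* For $\tau>0$, let $W_\tau$ consist of the quadruples with
$$
z=\big(M_2(x-p),\,\tau p\big),\qquad \xi=(g/M_2,\,\zeta/\tau),
$$
where $g=JF(x)^\top\lambda$, $p\in\Omega$, $|x-p|\le\tau$, $|\zeta|\le\tau$ and $\zeta-g\in N_\Omega(p)$. The velocity of a $C^1$ curve in $\Omega$ is orthogonal to the normal cone. Hence
$$
\langle\xi,\dot z\rangle=\langle g,\dot x\rangle+\langle\zeta-g,\dot p\rangle=\langle g,\dot x\rangle ,
$$
and the family is balanced. Also, $|z|_1\le M_3\tau$ on $W_\tau$ for a constant $M_3$.

Given (9), let $p$ be the projection of $x-g$ onto $\Omega$, and let $\zeta=x-p$. Then $\zeta-g\in N_\Omega(p)$, so $|\zeta|^2\le\langle g,x-p\rangle\le M_1\varepsilon$. Thus each $x_i$ lifts to $W_\tau$ with $\tau=\sqrt{M_1\varepsilon}$. Keep every $\lceil3M_3\tau/\varepsilon\rceil$th point and apply Lemma 5 with $\delta=M_3\tau$. This gives
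$$
N\le M\varepsilon^{-1/2}\varepsilon^{-(\gamma+\eta)/2},
$$
as required.

*Case 2: $\Omega$ is a polytope.* Write $\Omega=\{x:h_j(x)\ge0,\ 1\le j\le J\}$, with $h_j$ affine. For $t\in\mathbb R^J$, define $W_t$ by
$$
z_j=t_jh_j(x),\qquad JF(x)^\top\lambda=\sum_j\xi_jt_j\nabla h_j .
$$
This family is balanced.

Given (9), let $\bar s$ minimize $\langle g,\cdot\rangle$ on $\Omega$. Then $g=\sum_j\alpha_j\nabla h_j$, where $\alpha_j\ge0$ and $\alpha_jh_j(\bar s)=0$. By Carathéodory's theorem we may use only linearly independent gradients, so $\alpha_j\le M$. Moreover, $\sum_j\alpha_jh_j(x)=\langle g,x-\bar s\rangle\le M_1\varepsilon$. Consequently $\alpha_j(h_j(x)+\varepsilon)\le M_4\varepsilon$ for a constant $M_4$.

Choose $\rho_j\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $\rho_j\le h_j(x)+\varepsilon<2\rho_j$. Put $t_j=M_4\varepsilon/\rho_j$ and $\xi_j=\alpha_j/t_j\in[0,1]$. This lifts $x$ to $W_t$ with $|z|_1\le2JM_4\varepsilon$.

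There are at most $M\log^J(2/\varepsilon)$ possible vectors $t$. Among the $x_i$ with the same $t$, keep every $\lceil6JM_4\rceil$th point and apply Lemma 5 with $\eta/2$. We obtain $N\le M\log^J(2/\varepsilon)\,\varepsilon^{-\gamma-\eta/2}\le M\varepsilon^{-\gamma-\eta}$. ∎

### 4.3 Analysis of CondG algorithm with the three step sizes

**Theorem 3.** *Let $F$, $\Omega$ and $C$ be definable, and assume (A). Run the CondG algorithm with any of the three step size rules. For every $\eta>0$ there is $M$, independent of $x^0$, such that*
$$
\#\{k:|v^k|>\varepsilon\}\le M\varepsilon^{-\kappa-\eta}\qquad(0<\varepsilon\le1).
$$
*In particular, $\min_{i\le k}|v^i|=O(k^{-1/\kappa+\eta})$ for every $\eta>0$.*

*Proof.* Let $I_\varepsilon=\{k:\varepsilon/2<|v^k|\le\varepsilon\}$. By Proposition 1, at most $M/\varepsilon$ indices satisfy $\|D^k-F(x^k)\|>\varepsilon$. Remove these from $I_\varepsilon$ and list the rest as $k_1<k_2<\cdots$. Proposition 1 and (3) give
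$$
F(x^{k_i})-F(x^{k_{i+j}})\succeq(cj\varepsilon^2-M\varepsilon)e .
$$
The right side dominates $\varepsilon e$ for some $j\le M/\varepsilon$. Apply Theorem 2 to every $j$th listed point, taking finite initial portions in reverse order. We find
$$
\#I_\varepsilon\le M\varepsilon^{-1}+M\varepsilon^{-1}\varepsilon^{1-\kappa-\eta}\le M\varepsilon^{-\kappa-\eta}.
$$
Proposition 1 also bounds the number of indices with $|v^k|>1$. Summing over the dyadic levels $1,\frac12,\frac14,\dots$ completes the proof. ∎

## 5 Sharpness of the exponents

We construct planar maps on which short descent steps must follow a long path of small slope. Each such map gives lower bounds for both columns of the table.

### 5.1 Analysis of CondG algorithm on slow maps

For a $C^2$ map $F_0:\mathbb R^2\to\mathbb R^m$, define the slope
$$
\sigma(x)=\max_{|d|\le1}-\varphi(JF_0(x)d).
$$
For a finite or infinite planar sequence, put $\Delta^k=x^{k+1}-x^k$ and $\sigma_k=\sigma(x^k)$. Call the sequence *$M_0$-regular* if, whenever $|x^k|\le2$,
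$$
F_0(x^{k+1})\preceq F_0(x^k),\qquad |\Delta^k|\le M_0\sigma_k,\qquad -\varphi(JF_0(x^k)\Delta^k)\ge\tfrac19\sigma_k|\Delta^k|. \tag{10}
$$

**Definition 2.** Let $a\ge4$ and $0\le b<a$. The map $F_0$ is *slow of type $(a,b)$* if, for every $M_0$, there is a nonempty open set $U$ with the following property. Every $M_0$-regular sequence starting in $U$ stays in $\{|x|\le2\}$ and admits nonincreasing numbers $r_k\in(0,1)$ such that:

(i) $c\,r_k^a\le\sigma_k\le Mr_k^{(a-b)/2}$.

(ii) If $R\le r_0/2$ and some $r_k\le R$, then the block $I(R)=\{k:R<r_k\le2R\}$ satisfies
$$
\Lambda:=\sum_{k\in I(R)}|\Delta^k|\ge cR^{1-b},\qquad \sum_{k\in I(R)}\sigma_k|\Delta^k|\le MR^{a-1}\Lambda .
$$

The constants do not depend on $k$ or $R$. Positive multiples of a slow map are slow of the same type.

**Proposition 2.** *Let $F_0$ be slow of type $(a,b)$, and use the adaptive rule with any $L$ satisfying (A).*

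(i) *For $F=F_0$ on $\Omega_1=[-3,3]^2$, there is an open set of initial points for which*
$$
|v^k|\ge c\,(k+1)^{-a/(a+b-2)}\qquad\text{for all }k.
$$

(ii) *Use the order-unit norm, and let $s^k$ be an extreme point of the solution set of (4). Put*
$$
\Omega_2=\{(x,h,z)\in\mathbb R^2\times\mathbb R\times\mathbb R:\ |x|^2/2\le h\le5,\ |z|\le1\}.
$$
*After multiplying $F_0$ by a small positive constant, let*
$$
F(x,h,z)=F_0(x)+\big(h-|x|^2/2+z^2/2\big)e .
$$
*Then there is an open set of initial points for which*
$$
|v^k|\ge c\,(k+1)^{-2a/(3a+b-10)}\qquad\text{for all }k.
$$

*Proof.* (i) If $|x^k|\le2$, the unit ball about $x^k$ lies in $\Omega_1$. Hence $\sigma_k\le|v^k|\le\sigma_k|d^k|$, and $|d^k|<9$. The iterates are therefore $(1/L)$-regular. If they start in $U$, the algorithm never stops, because $\sigma_k>0$.

By the Cauchy–Schwarz inequality and (10),
$$
\Lambda^2\le\#I(R)\sum_{I(R)}|\Delta^k|^2\le M\,\#I(R)\,R^{a-1}\Lambda .
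$$
Thus every regular sequence starting in $U$ satisfies
$$
\#I(R)\ge cR^{2-a-b}. \tag{11}
$$
If $r_k\le r_0/2$, take $R=r_k$ and use $\#I(R)\le k$. It follows that $r_k\ge c(k+1)^{-1/(a+b-2)}$ for all $k$. Finally, $|v^k|\ge\sigma_k\ge cr_k^a$.

(ii) Scale $F_0$ so that, on $\{|x|\le4\}$, its slope is at most $1$ and it satisfies (A) with constant $2$. The term $z^2e/2$ forces $L\ge1$ for $F$.

Since $\varphi(y+te)=\varphi(y)+t$, subproblem (4) separates. Its solution lies on the paraboloid. When $|x|\le2$, the planar direction $d_x$ is the unconstrained minimizer of $\varphi(JF_0(x)d)+|d|^2/2$. Hence $|d_x|=\sigma$ and $\varphi(JF_0(x)d_x)=-\sigma^2$. The last coordinate of $s^k$ is $-\operatorname{sign}z$, or $\pm1$ if $z=0$. Therefore $|d^k|\ge1$ and
$$
|v|=\sigma^2/2+(h-|x|^2/2)+|z|+z^2,\qquad c|v^k|\le t_k\le|v^k| .
$$
The planar components form a $1$-regular sequence with $|\Delta^k|=t_k\sigma_k$. Start them in $U$.

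Let $E_k$ be the value of $h-|x|^2/2+z^2/2$ at the $k$th iterate, so that $0\le E_k\le|v^k|$. Expanding one step and using $t_k|d^k|^2\le|v^k|$ gives
$$
E_{k+1}\le E_k-\tfrac12t_k|v^k|+t_k\sigma_k^2. \tag{12}
$$

Let $R\le r_0/4$, with some $r_k\le R$. Let $\bar\sigma$ be the largest slope in the preceding block $I(2R)$. Within that block, (12) gives $E_{k+1}\le E_k-cE_k^2$ if $E_k\ge4\bar\sigma^2$, and $E_{k+1}\le5\bar\sigma^2$ otherwise. By (11) and Definition 2, the value of $E_k$ at the start of $I(R)$ is at most
$$
5\bar\sigma^2+\frac{M}{\#I(2R)}\le M\big(R^{a-b}+R^{a+b-2}\big)\le MR^{a-3}\Lambda .
$$

In the remaining sums, $k$ ranges over $I(R)$. Definition 2 gives $\sum t_k\sigma_k^2\le MR^{a-3}\Lambda$. Summing (12) and using $t_k\le|v^k|$ gives the same bound for $\sum t_k^2$. Two applications of the Cauchy–Schwarz inequality yield
$$
\Lambda^4=\Big(\sum t_k\sigma_k\Big)^4\le\Big(\sum t_k\sigma_k^2\Big)^2\,\#I(R)\sum t_k^2\le M\,\#I(R)\,(R^{a-3}\Lambda)^3 .
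$$
Hence $\#I(R)\ge cR^{10-3a-b}$. Conclude as in (i), now using $|v^k|\ge\sigma_k^2/2$. ∎

### 5.2 Polynomial slow maps

In all our constructions, $r$ is a coordinate across an annulus, $r_k=r(x^k)$, and $U=\{0<r<\bar r\}$ with $\bar r$ small. Asymptotic notation refers to $r\downarrow0$.

The slope will always be $O(r^2)$. Consequently a regular step changes $r$ by at most $r/4$. Once $r_k$ is known to be nonincreasing, the sequence stays in $U$, and the steps in a block $I(R)$ decrease $r$ by at least $R/2$ in total.

**Example 1.** For any cone and any integer $a\ge4$, take $r=|x|^2-1$ and $F_0=r^{a+1}e$. The slope has order $r^a$, and (10) makes $r_k$ nonincreasing. Hence $F_0$ is slow of type $(a,0)$.

The next example perturbs the curve (2). We write $\mathbb S^j_+$ for the cone of positive semidefinite $j\times j$ matrices.

**Proposition 3.** *Let $C=\mathbb S_+^2\times\mathbb S_+^2$, or $C=\mathbb S_+^j$ with $j\ge4$. For every integer $q\ge2$ there is a polynomial slow map of type $(3q+5,q)$.*

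*Proof.* Put $r=|x|^2-1$, $w=r^q$, $A=r^{3q+5}$, and
$$
H_\pm=x_1^2-x_2^2\pm2x_1,\qquad g_\pm=A\,(x_1x_2\pm2x_2),\qquad u_\pm=\frac{A}{2w}\Big(H_\pm+\frac12\Big).
$$
Let $F_0$ have the two blocks
$$
\begin{pmatrix}r&r^2/2+u_\pm\\ r^2/2+u_\pm&r^3/3+2ru_\pm+g_\pm\end{pmatrix},
$$
together with the diagonal block $rI_{j-4}$ when $j>4$. On $C$, the function $Y\mapsto-\varphi(-Y)$ is comparable to the least eigenvalue.

Let $\theta$ be the polar angle. Congruence by $\left(\begin{smallmatrix}1&0\\-r&1\end{smallmatrix}\right)$ transforms the differentials of the two blocks into
$$
\begin{pmatrix}dr&du_\pm\\ du_\pm&\omega_\pm\end{pmatrix},\qquad
\omega_\pm=2u_\pm\,dr+dg_\pm=A\Big[H_\pm\,d\theta+\big(H_\pm+\tfrac12+o(1)\big)\frac{dr}{w}\Big].
$$
In the direction $d\theta=1$, $dr=-w$, we have $\omega_\pm=-(\frac12+o(1))A$ and $(du_\pm)^2/w=O(A^2/w^3)=o(A)$. Thus $\sigma\ge cA$.

Conversely, every descent direction has $dr<0$ and $\omega_\pm<0$. On the unit circle, $\min H_\pm=2x_1^2-2|x_1|-1\le-1$. For small $r$, one of the signs therefore gives $-4\le H_\pm\le-3/4$. For this sign we obtain $d\theta>0$ and
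$$
0<-\omega_\pm\le A\Big(4\,d\theta-\frac{|dr|}{5w}\Big).
$$
Hence $\sigma\le MA$, and every descent direction has $|dr|\le20w\,d\theta$.

Since $r$ is a diagonal entry of $F_0$, a regular step satisfies
$$
0\le r_k-r_{k+1}\le Mr_k^q|\Delta^k|+|\Delta^k|^2\le Mr_k^q|\Delta^k| .
$$
So $\Lambda\ge cR^{1-q}$. The other requirements follow from $cA\le\sigma\le MA$. ∎

### 5.3 Slow maps for every nonpolyhedral cone

A general cone may offer only one curved direction. We then let the path descend slowly around a loop and cross a narrow ridge once per lap.

**Proposition 4.** *If $C$ is definable and nonpolyhedral, then for every integer $q\ge2$ there is a definable $C^2$ slow map of type $(3q+5,q)$.*

*Proof.* *Step 1: a curved section of $C$.* Choose $\lambda_0\in\operatorname{int}C^*$. Let $f$ be the gauge of the compact convex set $\{z\in\lambda_0^\perp:e+z\in C\}$. By Lemma 2(ii), $f$ is $C^{2q+5}$ on finitely many open cells with dense union. If its Hessian vanished on all of them, $f$ would be a maximum of finitely many affine functions, and $C$ would be polyhedral.

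By homogeneity, we can therefore choose $z_0,z_1$ such that $f$ is $C^{2q+5}$ near $z_0$ and
$$
f(z_0)=1,\qquad f'(z_0)z_1=0,\qquad f''(z_0)[z_1,z_1]=1 .
$$
Write $(y_1,y_2,y_3)$ for the vector $y_1(e+z_0)+y_2z_1-y_3z_0$. Nonzero vectors of $C$ of this form have $y_1>0$. Near $(1,0,0)$, the section $y_1=1$ of $C$ is given by $y_3\ge Q(y_2)$. By the implicit function theorem, $Q$ is definable and $C^{2q+5}$, with $Q(0)=Q'(0)=0$ and $Q''(0)=1$.

The tangent lines of $Q$ support this section. Thus, for small $r$ and $y=(y_1,y_2,y_3)\in C$,
$$
-\varphi(-y)\le\|z_0\|\big(y_3-Q(r)y_1-Q'(r)(y_2-ry_1)\big). \tag{13}
$$
Conversely, if $y\in C$ and $|y_2|,|y_3|$ are small relative to $y_1>0$, then
$$
-\varphi(-y)\ge c\big(y_3-y_1Q(y_2/y_1)\big). \tag{14}
$$
To see this, take $y_1=1$ and use the concavity of $-\varphi(-\cdot)$ on the segment from $(1,y_2,Q(y_2))$ to $(1,y_2,1)$. The latter point is close to $e=(1,0,1)$.

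*Step 2: the map.* Let $\pi(\theta)$, $\theta\in\mathbb R/\mathbb Z$, be a periodic piecewise polynomial $C^3$ curve that is $C^1$-close to the standard parametrization of the unit circle. Use the coordinates $x=(1+r)\pi(\theta)$. Put $\psi=\theta-\Theta r$, represented in $[-\frac12,\frac12)$, where $\Theta\ge2$ will be fixed in Step 4.

Choose piecewise polynomial $C^2$ functions $P$ and $S$ on $\mathbb R$ such that:

- $|P|\le1$, with $P(\xi)=1$ for $|\xi|\le2$ and $P(\xi)=-1$ for $|\xi|\ge3$;
- $S(\xi)=\pm\frac12$ for $\pm\xi\ge4$, with $S'\le0$ for $|\xi|\ge2$ and $S'\le-1$ for $2\le|\xi|\le3$.

For $r>0$ define
$$
w=r^q,\quad B=r^{2q+4},\quad A=rwB=r^{3q+5},\quad \xi=\psi/w,\quad u=BP(\xi),\quad g=A\,(S(\xi)-\psi).
$$
For $r\le0$ put $u=g=0$. For small $r$, these functions match smoothly at $\psi=\pm\frac12$. Their derivatives of order at most two are $O(B/w^2)=O(r^4)$, so they are $C^2$ across $r=0$.

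Let $\Gamma$ be a polynomial with $\Gamma'-Q=O(r^{2q+5})$. Near $r=0$, set
$$
F_0=\big(r,\ r^2/2+u,\ \Gamma(r)+Q'(r)u+g\big).
$$
Extend $F_0$ to the plane by a piecewise polynomial $C^2$ cutoff in $r$. The result is definable and $C^2$.

The linear form in (13), applied to $dF_0$, equals
$$
\omega=\rho\,dr+g_\psi\,d\psi,\qquad \rho=B\,(P(\xi)+O(r)),\qquad g_\psi=rB\,S'(\xi)-A .
$$
By (13), every descent direction $d$ satisfies
$$
dr<0,\qquad -\varphi(JF_0\,d)\le-\|z_0\|\,\omega(d). \tag{15}
$$
If $dr<0$ and $|du|+|\omega(d)|=o(|dr|)$, then (14) and Taylor's formula give
$$
\sigma\,|d|\ge c\big(-\omega(d)-(du)^2/|dr|\big), \tag{16}
$$
where $c$ is independent of $\Theta$.

*Step 3: the slope.* We apply (16) in three directions.

- If $|\xi|\ge3$, take $d\psi=1$ and $dr=-r^2w$. Here $g_\psi\le-A$ and $du=-B'dr$. The expression in parentheses is at least $(1-o(1))A$.
- If $2\le|\xi|\le3$, take $d\psi=1$ and $dr=-r^2$. Here $g_\psi\le-rB$ and $(du)^2/|dr|=O(r^2B)$. The expression is at least $(1-o(1))rB$.
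- For any $\xi$, take $dr=-1$ and $d\theta=0$, so that $d\psi=\Theta$. The expression equals $\rho-\Theta g_\psi-O(r^4B)$.

The third choice gives a constant $c_0>0$, independent of $\Theta$, such that for small $r$
$$
\sigma\ge c_0B/2\quad(|\xi|\le2),\qquad\quad \sigma\ge c_0(\rho+|g_\psi|)\quad(2\le|\xi|\le3). \tag{17}
$$
For $|\xi|\ge4$ we have $\rho<0$ and $g_\psi=-A$. Together with (15), these estimates give
$$
cA\le\sigma\le MB,\qquad\text{and}\qquad\sigma\le MA\quad\text{if }|\xi|\ge4. \tag{18}
$$
This proves condition (i) of Definition 2.

*Step 4: regular steps move forward.* Let $d\ne0$ satisfy the last inequality in (10). By (15), $dr<0$ and
$$
-\omega(d)=\rho|dr|-g_\psi\,d\psi\ge c_1\sigma\max\{|dr|,|d\theta|\}>0, \tag{19}
$$
with $c_1$ independent of $\Theta$. Fix $\Theta$ so that $5/(c_0(\Theta-1))<c_1$. We claim that, for small $r$,
$$
|dr|\le d\psi,\qquad\text{and}\qquad |dr|\le2rw\,d\psi\quad\text{if }|\xi|\ge4. \tag{20}
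$$

For $|\xi|\ge3$ we have $\rho\le-B/2$ and $g_\psi<0$. Then (19) gives $|dr|\le2|g_\psi|\,d\psi/B$, which proves (20) in this region.

Let $|\xi|\le3$, and suppose that $d\psi<|dr|$. Since $d\theta=d\psi+\Theta\,dr$, we have $|d\theta|>(\Theta-1)|dr|$. If $2\le|\xi|\le3$, then (17) gives
$$
-\omega(d)\le(\rho+|g_\psi|)|dr|\le\frac{\sigma|d\theta|}{c_0(\Theta-1)} .
$$
If $|\xi|\le2$, it gives
$$
-\omega(d)\le2B|dr|+O(rB)|d\theta|\le\Big(\frac4{c_0(\Theta-1)}+O(r)\Big)\sigma|d\theta| .
$$
Both bounds contradict (19). This proves (20).

*Step 5: counting laps.* Along a regular sequence, $r_k$ is nonincreasing because $r$ is the first coordinate of $F_0$. Lift $\psi$ to $\mathbb R$ along the steps, and let $\delta_k$ be its $k$th increment. By (18), $|\Delta^k|\le MB=o(w)$. The increments of $r$ and $\psi$ differ from their differentials by $O(|\Delta^k|^2)$. Hence (20) gives
$$
c|\Delta^k|\le\delta_k\le M|\Delta^k|,\qquad r_k-r_{k+1}\le2\delta_k,\qquad r_k-r_{k+1}\le r_k^q\delta_k\quad\text{if }|\xi|\ge4 .
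$$

Put $\bar w=(2R)^q$ and $\Psi=\sum_{I(R)}\delta_k$, so that $\Psi$ is comparable to $\Lambda$. A step of this block with $|\xi|<4$ starts within $4\bar w$ of an integer value of $\psi$, and it has $\delta_k\le\bar w$. Since $\psi$ is nondecreasing, such steps contribute at most $9\bar w(\Psi+2)$ to $\Psi$. Therefore
$$
R/2\le\bar w\Psi+18\bar w(\Psi+2).
$$
For small $\bar r$, this yields $\Psi\ge cR^{1-q}\ge1$. Finally, (18) gives
$$
\sum_{I(R)}\sigma_k|\Delta^k|\le MR^{3q+5}\Psi+MR^{2q+4}\bar w(\Psi+2)\le MR^{3q+4}\Lambda .
$$
This proves condition (ii). ∎

**Theorem 4.** *Let $C$ be any definable ordering cone and let $\eta>0$. Take $\Omega=\Omega_1$ and $\kappa=1+\gamma$, or take $\Omega=\Omega_2$ and $\kappa=(3+\gamma)/2$ with the conventions of Proposition 2(ii). There is a definable $C^2$ objective for which the CondG algorithm with the adaptive step size satisfies*
$$
|v^k|\ge c\,(k+1)^{-1/\kappa-\eta}\qquad\text{for all }k\ge0,
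$$
*from every point of a nonempty open set. The objective can be chosen polynomial if $C$ is polyhedral or is one of the cones in Proposition 3.*

*Proof.* Example 1 and Propositions 3 and 4 provide slow maps with $a\to\infty$ and $b/a\to\gamma$. The exponents in Proposition 2 then tend to $1/(1+\gamma)$ and $2/(3+\gamma)$. ∎

## 6 Conclusion

On tame problems, the worst-case exponent of the conditional gradient method depends on the ordering cone only through whether it is polyhedral. For a nonpolyhedral cone, the best stationarity gap among the first $k$ iterates decays like $k^{-3/4}$ on polytopes and like $k^{-3/5}$ on general definable convex sets, up to an arbitrarily small loss in the exponent. The corresponding polyhedral rates are $k^{-1}$ and $k^{-2/3}$.

The constants in Theorem 3 come from a compactness argument. They depend on the problem and are not explicit, and we do not know whether $\eta$ can be removed for nonpolyhedral cones. The lower bounds are proved for the adaptive rule. Their sharpness for the two line searches remains open, as does the existence of polynomial worst cases for a single second-order cone.
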